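\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\bU}{\mathbf U}
\newcommand{\bu}{\mathbf u}
\newcommand{\Sg}{\mathfrak S}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\tv}{\theta_V}
\newcommand{\tg}{\theta_G}
\newcommand{\eg}{\varepsilon_G}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{A Counting Proof of the Coarse-to-fine Resampling Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lahouel, Geman and Younes bounded the familywise error rate (FWER) of a
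two-level permutation test in which the same $K$ independent uniform
transformations of the data are used to screen cells of hypotheses and
then to test within the surviving cells. Their proof compares Monte Carlo
statistics with exact ones through concentration inequalities, and treats
the permutation distributions as continuous. Under the same invariance
assumptions, we replace it by a short count: a detection places the
observed sample in a small, symmetrically defined subset of $K+1$
exchangeable samples. This gives their bound for inactive cells and their
FWER bound without the exponential error terms and without the continuous
approximation. Their companion bound for an arbitrary inactive index is
slightly too small as printed in the 2015 preprint, and we prove its sharp
form.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $(H_0(v), v\in V)$ be a large finite family of null hypotheses about
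the law of a sample $\bU$. The indices of the false ones form the ``active
set'' $A$, and a testing procedure returns a set of detections
$\hat A\subset V$. The goal is to detect as much of $A$ as possible while
keeping
\[
\FWER(\hat A)=\mP(\hat A\not\subset A)
\]
below a given level.

\medskip\noindent
{\bf Coarse-to-fine Testing:} Lahouel, Geman and Younes \cite{LGY}
partition $V$ into cells, and allow an index to be detected only if its
cell first passes a test. This can gain power when the active indices are
concentrated in few cells. The obstacle is survivorship bias: an inactive
cell that passes by chance tends to contain indices that also look
significant.

Their main non-parametric result, Theorem 4.2 of \cite{LGY}, quantifies
this effect for a test based on $K$ random transformations, with
thresholds $\tg,\tv,\tv'$ and a margin $\eg$. Under invariance assumptions
and a continuous approximation, it states that an index in an inactive
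cell satisfies
\begin{equation}
\label{eq:old.00}
\mP(v\in\hat A)\le
(K+1)\exp\Big(-2(K-1)\big(\eg-\tfrac1{K-1}\big)^2\Big)
+\frac{K(\tg+\eg)\tv+1}{K+1},
\end{equation}
and that every inactive index satisfies
\begin{equation}
\label{eq:old.0}
\mP(v\in\hat A)\le\tv'.
\end{equation}
The proof first analyzes an ideal test that uses the whole group. It then
transfers the result by two applications of Hoeffding's inequality, a union
bound over the draws and an auxiliary statistic, and ends by integrating a
mixture of binomial laws.

We use none of these steps. Under the invariance assumptions alone,
Theorem \ref{th:sample} proves \eqref{eq:old.00} for the same test with the
exponential term deleted, for all $K\ge1$ and $\eg\ge0$. Inequality
\eqref{eq:old.0} is false as printed (Remark \ref{rem:sharp}). We prove it
with the best possible right-hand side, $(\floor{K\tv'}+1)/(K+1)$. The
correction costs nothing in the end: the FWER bound of
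\cite[Corollary 4.2]{LGY} follows as printed, and also holds without its
exponential terms.

\medskip\noindent
{\bf Related Work:} The tools are standard. Testing with random
permutations goes back to Dwass \cite{Dwass}, and Phipson and Smyth
\cite{PS} explain why the observed sample has to be counted along with the
resampled ones. Lemma \ref{lem:count} is the usual fact behind rank-based
$p$-values. The random translation in Lemma \ref{lem:exch} is taken from
the theory of such tests; see Hemerik and Goeman \cite{HG} and Ramdas et
al.\ \cite{RBCT}.

The closest earlier idea is to rank an observation within a symmetrically
selected part of an exchangeable sample. It underlies Mondrian conformal
prediction \cite{VLNG} and selective conformal inference \cite{BHRZ,JR};
see also \cite[Lemma 10.7 and Corollary 10.8]{ABB}. The statistic of
\cite{LGY} is not of this form, because its reference sets are computed
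without the observed scores and differ between numerator and denominator.
Our contribution is to show that each of its detections is nevertheless a
detection of a symmetric rule, whatever the data and the draws. Everything
needed for this is proved below.

We know of no earlier proof of \eqref{eq:old.00} along these lines. All
numbering and comparisons refer to the preprint \cite{LGY}; the full text
of the journal version \cite{LGY19} was not available to us.

\medskip\noindent
{\bf Organization of the Paper:} Section \ref{sec:frame} sets up the
framework and a union bound. Section \ref{sec:np} treats the permutation
tests. The main proof is in section \ref{sec:finite} and depends only on
section \ref{sec:notation}. For completeness, sections \ref{sec:ideal} and
\ref{sec:J} give condensed forms of the original arguments for the other
two theorems of \cite{LGY}. The Gaussian linear model of that paper is not
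considered.

\section{Coarse-to-fine framework}
\label{sec:frame}

Let $G$ be a partition of $V$ into cells of size at most $\nu_G$, and write
$g(v)$ for the cell of $v$. A cell is active if it meets $A$, and $J$ is
the number of active cells. Put $V_0=V\setminus A$, and let
$V_{00}\subset V_0$ be the union of the inactive cells.

\begin{proposition}
\label{prop:union}
Let $a,b,c\ge0$. If $\mP(v\in\hat A)$ is at most $a+c$ on $V_{00}$ and at
most $b+c$ on $V_0$, then
\[
\FWER(\hat A)\le |V|(a+c)+J\nu_G\,b.
\]
\end{proposition}

\begin{proof}
The sum of these probabilities over $V_0$ is at most
$|V_{00}|\,a+|V_0\setminus V_{00}|\,b+|V_0|\,c$, and $V_0\setminus V_{00}$
is covered by $J$ cells.
\end{proof}

\section{Non-parametric coarse-to-fine testing}
\label{sec:np}

\subsection{Notation}
\label{sec:notation}

A group $\Sg$ with identity $e$ acts on the sample space by
$(\xi,\bu)\mapsto\xi\odot\bu$. Each cell and each index has a real-valued
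score, $\rho_g(\bu)$ or $\rho_v(\bu)$. The group is finite, with uniform
law $\mu$. Except in section \ref{sec:ideal}, it may also be a compact
metrizable group with Haar probability $\mu$, provided that the scores of
$\xi\odot\bu$ are jointly measurable in $(\xi,\bu)$. We fix thresholds
$\tg,\tv,\tv'\in[0,1]$ and write $g=g(v)$. The assumptions are those of
\cite{LGY}:
\begin{itemize}
\item[I1.] If $v\in V_{00}$, the law of
$\big(\rho_g((\xi\eta)\odot\bU),\rho_v((\xi\eta)\odot\bU)\big)_{\xi\in\Sg}$
is the same for all $\eta\in\Sg$.
\item[I2.] If $v\in V_0$, the law of
$\big(\rho_v((\xi\eta)\odot\bU)\big)_{\xi\in\Sg}$ is the same for all
$\eta\in\Sg$.
\end{itemize}

For a finite list of real numbers $(z_i)_{i\in I}$ and a real $s\ge0$,
define
\[
\Top_s(z;I)=\big\{i\in I:\ |\{j\in I: z_j\ge z_i\}|\le s\big\}.
\]

\begin{lemma}
\label{lem:count}
The set $\Top_s(z;I)$ has at most $\floor{s}$ elements.
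\end{lemma}

\begin{proof}
If it is nonempty, choose a member $i$ with the smallest $z_i$. All members
lie in $\{j\in I: z_j\ge z_i\}$, which has at most $s$ elements.
\end{proof}

\subsection{Asymptotic resampling scores}
\label{sec:ideal}

The ideal test averages over the whole group. Let
$T_g(\bu)=\mu(\xi:\rho_g(\xi\odot\bu)\ge\rho_g(\bu))$, and define $T_v$
likewise. When $T_g(\bu)\le\tg$, let
\[
T_v^{\tg}(\bu)=\mu\big(\xi:\rho_v(\xi\odot\bu)\ge\rho_v(\bu)\ \big|\
T_g(\xi\odot\bu)\le\tg\big).
\]
The detections are
$\hat A_\infty=\{v: T_g(\bU)\le\tg,\ T_v^{\tg}(\bU)\le\tv,\
T_v(\bU)\le\tv'\}$.

\begin{theorem}[{\cite[Theorem 4.1]{LGY}}]
\label{th:ideal}
Assume I1 and I2, with $\Sg$ finite. Then $\mP(v\in\hat A_\infty)$ is at
most $\tv'$ for $v\in V_0$ and at most $\tg\tv$ for $v\in V_{00}$.
\end{theorem}

\begin{proof}
Let $v\in V_{00}$. Put $x_\xi=\rho_g(\xi\odot\bU)$,
$y_\xi=\rho_v(\xi\odot\bU)$ and
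\[
S=\Top_{\tg|\Sg|}(x;\Sg),\qquad F=\Top_{\tv|S|}(y;S).
\]
Right multiplication permutes $\Sg$, so $S=\{\xi:T_g(\xi\odot\bU)\le\tg\}$,
and $v\in\hat A_\infty$ implies $e\in F$. Replacing $\bU$ by $\eta\odot\bU$
replaces $F$ by $F\eta^{-1}$. By I1, $\mP(\eta\in F)$ is therefore the same
for all $\eta$, and Lemma \ref{lem:count} gives
$\mP(e\in F)=\mE|F|/|\Sg|\le\tg\tv$. For $v\in V_0$, argue in the same way
with I2 and $F=\Top_{\tv'|\Sg|}(y;\Sg)$.
\end{proof}

\subsection{Finite resampling scores}
\label{sec:finite}

Let $\xi_1,\dots,\xi_K$ be independent draws from $\mu$, independent of
$\bU$. Probabilities now refer to both the data and the draws. Put
$\xi_0=e$ and $I=\{0,\dots,K\}$. For a given $v$ and for $i\in I$, write
\[
x_i=\rho_g(\xi_i\odot\bU),\qquad
y_i=\rho_v(\xi_i\odot\bU),\qquad
t_i=\frac1K\,|\{1\le j\le K: x_j\ge x_i\}|.
\]
Thus $t_i$ is the Monte Carlo $p$-value of the cell in the $i$th
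sample.\footnote{In \cite{LGY} this is written
$\hat T_g(\xi_i\odot\bU,\boldsymbol\xi)$, and the proof of Theorem 4.2
there expands it exactly as our $t_i$. The symbol could also be read as a
comparison with the samples $(\xi_j\xi_i)\odot\bU$. That would be a
different test, which is analyzed neither there nor here.}
Given a margin $\eg$, define the counts
\begin{align*}
M&=|\{1\le j\le K:\ y_j\ge y_0,\ t_j\le\tg+2\eg\}|,\\
N&=|\{1\le j\le K:\ t_j\le\tg+\eg\}|.
\end{align*}
The statistics of \cite{LGY} are
\[
\hat T_g=t_0,\qquad
\hat T_v^{\tg,\eg}=\frac MN,\qquad
\hat T_v=\frac1K\,|\{1\le j\le K: y_j\ge y_0\}|,
\]
and the detections are
\[
\hat A=\{v:\ \hat T_g\le\tg,\ \hat T_v^{\tg,\eg}\le\tv,\
\hat T_v\le\tv'\}.
\]
We read the middle condition as $M\le\tv N$, which also makes sense when
$N=0$. Making no detection in that case would only shrink $\hat A$.

\begin{lemma}
\label{lem:exch}
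Assume I1 and I2. The pairs $(x_i,y_i)_{i\in I}$ are exchangeable if
$v\in V_{00}$, and the variables $(y_i)_{i\in I}$ are exchangeable if
$v\in V_0$.
\end{lemma}

\begin{proof}
Draw $\eta$ from $\mu$, independently of everything else. Conditioning on
$\eta,\xi_1,\dots,\xi_K$ and applying I1 or I2 shows that the law of the
list does not change when each $\xi_i$ is replaced by $\xi_i\eta$. The
elements $\eta,\xi_1\eta,\dots,\xi_K\eta$ are i.i.d.\ with law $\mu$ and
independent of $\bU$, so the new list is exchangeable.
\end{proof}

\begin{theorem}
\label{th:sample}
Assume I1 and I2, and let $K\ge1$ and $\eg\ge0$. For $v\in V_0$,
\begin{equation}
\label{eq:new.0}
\mP(v\in\hat A)\le\frac{\floor{K\tv'}+1}{K+1},
\end{equation}
and for $v\in V_{00}$,
\begin{equation}
\label{eq:new.00}
\mP(v\in\hat A)\le\frac{\floor{K(\tg+\eg)\tv}+1}{K+1}.
\end{equation}
\end{theorem}

Applying Proposition \ref{prop:union} with $a=K(\tg+\eg)\tv/(K+1)$,
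$b=\tv'$ and $c=1/(K+1)$ gives the following.

\begin{corollary}
\label{cor:sample}
Under the assumptions of Theorem \ref{th:sample},
\[
\FWER(\hat A)\le|V|\,\frac{K(\tg+\eg)\tv+1}{K+1}+J\nu_G\,\tv'.
\]
\end{corollary}

\begin{proof}[Proof of Theorem \ref{th:sample}]
Let $v\in V_{00}$ and $s=K(\tg+\eg)\tv$. Among all $K+1$ samples, keep
those with the highest cell scores, and among these keep those with the
highest index scores:
\[
S=\Top_{K\tg+1}(x;I),\qquad F=\Top_{s+1}(y;S).
\]
This construction treats all elements of $I$ alike. By Lemma
\ref{lem:exch} they are equally likely to lie in $F$, so Lemma
\ref{lem:count} gives
\begin{equation}
\label{eq:avg}
\mP(0\in F)=\frac{\mE|F|}{K+1}\le\frac{\floor{s}+1}{K+1}.
\end{equation}

It remains to check that $v\in\hat A$ implies $0\in F$. Since $t_0\le\tg$,
we have $0\in S$. Moreover, every $j\in S$ has $t_j\le\tg$. Indeed, if
$x_j>x_0$ then $t_j\le t_0$. Otherwise $0$ is one of the at most $K\tg+1$
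elements $k\in I$ with $x_k\ge x_j$, and $Kt_j$ counts the others. Hence
\[
|\{j\in S\setminus\{0\}: y_j\ge y_0\}|\ \le\ M\ \le\ \tv N\ \le\ s.
\]
The last step is Lemma \ref{lem:count}, because
$N=|\Top_{K(\tg+\eg)}(x;I\setminus\{0\})|$. Thus $0\in F$, which proves
\eqref{eq:new.00}.

For $v\in V_0$, take instead $s=K\tv'$ and $F=\Top_{s+1}(y;I)$. The
condition $\hat T_v\le\tv'$ says exactly that $0\in F$, and \eqref{eq:avg}
holds as before. This proves \eqref{eq:new.0}.
\end{proof}

\begin{remark}[Sharpness]
\label{rem:sharp}
Take a single inactive index. Let $\Sg=[0,1)$ act on itself by addition
modulo $1$, let $\bU$ be uniform, and let $\rho_g(\bu)=\rho_v(\bu)=\bu$.
Then I1 and I2 hold, and the continuous approximation of \cite{LGY} is
exact. The $x_i=y_i$ are i.i.d.\ uniform, so $R=Kt_0$ is uniform on $I$ and
$N=\min(K,\floor{K(\tg+\eg)})$. Also $M=R$ whenever $R\le K\tg$. Therefore
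\[
\mP(v\in\hat A)=\frac{\floor{\min(K\tg,\,N\tv,\,K\tv')}+1}{K+1}.
\]
Equality holds in \eqref{eq:new.00} if $K(\tg+\eg)\in\{1,\dots,K\}$ and
$(\tg+\eg)\tv\le\min(\tg,\tv')$. Equality holds in \eqref{eq:new.0}, for
all $K$ and $\tv'$, if $\tg=\tv=1$.

In the latter case, $K=100$ and $\tv'=1/100$ give probability $2/101$,
contradicting \eqref{eq:old.0}. A large finite cyclic group also gives a
counterexample, since ties are then rare. The slip in \cite{LGY} is the
evaluation of a sum of $\floor{K\tv'}+1$ terms, each equal to $1/(K+1)$, as
$\floor{K\tv'}/K$.

Since \eqref{eq:new.0} is attained, it implies \eqref{eq:old.0} for every
pair $(K,\tv')$ for which \eqref{eq:old.0} is valid in general. To obtain
\eqref{eq:old.0} for all pairs, replace $\hat T_v$ by the usual
$(K\hat T_v+1)/(K+1)$ and use $F=\Top_{(K+1)\tv'}(y;I)$ in the proof.
\end{remark}

\section{Estimating the number of active cells}
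\label{sec:J}

Corollary \ref{cor:sample} involves $J$, for which \cite[Theorem 5.1]{LGY}
gives an asymptotic confidence bound. That result is independent of
section \ref{sec:np}. The argument below is theirs, with the reflection
principle in place of Doob's inequality. We state the assumptions on the
cell $p$-values $T_g$ in the form that their proof uses:
\begin{itemize}
\item[A1.] The $T_g$ of the $m=|G|-J$ inactive cells are mutually
independent and uniform on $[0,1]$.
\item[A2.] For a fixed $\tau_0\in(0,1)$, every active cell has
$T_g\le\tau_0$ almost surely.
\end{itemize}
Fix $C>0$ and $\tau_0\le\tau_1<\dots<\tau_n<1$, and let $Z$ be a standard
normal variable independent of the $T_g$. Let $H_i$ be the square of the
larger root of
\[
q_i(r)=(1-\tau_i)r^2+(\tau_iZ+C)r-|\{g:T_g>\tau_i\}|.
\]

\begin{theorem}[{\cite[Theorem 5.1]{LGY}}]
Under A1 and A2, as $m\to\infty$, the probability
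$\mP(J\ge|G|-\max_iH_i)$ converges to a limit that is at most
$\exp(-C^2/(2\tau_n))$.
\end{theorem}

\begin{proof}
Since $q_i(0)\le0$, for $m>0$ the inequality $m\le H_i$ is equivalent to
$q_i(\sqrt m)\le0$. By A2, this reads
\[
\frac1{\sqrt m}\sum_{g\text{ inactive}}
\big(\mathbf 1_{T_g\le\tau_i}-\tau_i\big)+\tau_iZ\le-C.
\]
By A1 and the central limit theorem, the left-hand sides converge jointly
to a centered Gaussian vector with covariances $\min(\tau_i,\tau_j)$. This
is the law of $(W_{\tau_i})_i$ for a standard Brownian motion $W$. Its
minimum has no atom, so the probability converges to
$\mP(\min_iW_{\tau_i}\le-C)$. By the reflection principle, the limit is at
most
\[
\mP\Big(\min_{\tau\le\tau_n}W_\tau\le-C\Big)
=2\,\mP(W_{\tau_n}\le-C)\le\exp\big(-C^2/(2\tau_n)\big).\qedhere
\]
\end{proof}

\section{Discussion}

The Monte Carlo test does not need to be close to the ideal test in order
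to be valid. Under I1 and I2, the $K+1$ samples have enough symmetry of
their own, and survivorship bias is handled by ranking within the set $S$
of samples that survive the screen.

This affects the choice of $\eg$. The exponential term in
\eqref{eq:old.00} is small only if $\eg$ is at least of order
$\sqrt{(\log K)/K}$, whereas Theorem \ref{th:sample} allows $\eg=0$ and
then bounds the probability by $\tg\tv+1/(K+1)$. The proof uses only two
features of the ratio $M/N$: the cell threshold in $M$ is at least $\tg$,
and $N$ has a deterministic upper bound. Any variant with these features
and $N\le K\beta$ satisfies \eqref{eq:new.00} with $\beta$ in place of
$\tg+\eg$.

The term $1/(K+1)$ cannot be removed from the bounds for a single index, by
Remark \ref{rem:sharp}. As in \cite{LGY}, Corollary \ref{cor:sample}
certifies level $\alpha$ only if $K+1\ge|V|/\alpha$.

\end{document}
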